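\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=3pt}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\leq@eq}{}
\newcommand{\Leq}{\ell_{\mathrm{eq}}}
\newcommand{\Ladv}{\ell_{\mathrm{adv}}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\rt}{\mathrm{root}}

\title{The Price of Bookkeeping in Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Succinct certificates let a blockchain confirm that a committee completed its task without recording who did the work, and this invites free riding. We ask how many bits must be recorded to remove that incentive. In our setting users are selected independently, each with probability at least $\qmin$, the expected committee size is $\mu\ge2$, and a reward is at most $\rho$ times the cost of the task.

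Assuming $\rho\ge\log(2/\qmin)$, we construct a deterministic scheme in which completing the task is a best response whatever the other users do. When everybody contributes, its record has expected length $O(\mu/\rho^2+\log\mu)$. This is optimal up to a constant factor for selection probabilities at most $1/2$. When an adversary who knows the scheme and the committee chooses which contributions are missing, the expected length is $O_\varepsilon(\mu/\rho^2+\mu^\varepsilon)$ for any fixed $\varepsilon>0$. This is optimal for $\rho\le\mu^{1/2-\varepsilon}$. The bounds extend to unequal costs and rewards. Finally, we show that extending the guarantee to arbitrary pools of users with equal costs changes the exponent: $\Omega(\mu/\rho)$ bits are then necessary against the adversary, which is tight up to a logarithmic factor under the same assumption on $\rho$.
\end{abstract}

\section{Introduction}

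Many blockchain protocols assign a task to a random committee, and move forward once at least $k$ of its members have performed it. Chaidos, Kiayias and Markakis~\cite{CKM} model the resulting incentives as a \emph{participation game}. They observe that paying exactly the users who did the work requires a list of these users, while primitives such as compact certificates~\cite{Micali} are efficient because they omit this list. Without the list, a selected user can \emph{retract}, that is, skip the task and still collect the reward.

Their analysis covers the two ends of this trade-off. If the ledger keeps the full list, a reward comparable to the cost $\beta$ of the task deters retraction. If it keeps only the bit that says whether progress was made, a user works only when she is likely enough to be pivotal. For a committee of expected size $2k$, full contribution is then an equilibrium only if the reward is $\beta e^{\Omega(k)}$, and it is not the only equilibrium.

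A designer would like to operate between these ends. The obvious compromise is to check about $b$ committee members at random, which requires rewards of order $\beta k/b$. She may also want more than one good equilibrium. A user can wait and watch what the others do, and faulty users can behave arbitrarily, so the incentive to work should not rest on beliefs about anybody else. This leads to two questions.
\begin{quote}
\emph{Q1: If the ledger may record $b$ bits per epoch, what is the smallest reward that keeps the system running?}
\smallskip

\emph{Q2: How much more does it cost to make contribution a dominant strategy, for single users and for pools of users?}
\end{quote}

\subsection{Contribution}

In Section~\ref{sec:model} we let the designer choose both the record and the payments computed from it. User $i$ is selected with probability $q_i$, has cost $\beta_i$ and is paid at most $r_i$. The quantity that governs the length of the record turns out to be
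\[
\Lambda=\sum_i q_i\,(\beta_i/r_i)^2 .
\]
A known information-theoretic argument shows that, with no public value and $q_i\le1/2$, at least $\Lambda$ bits are needed even to make full contribution a Nash equilibrium.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is that essentially this many bits already give dominance. Let $\mu=\sum_iq_i$ and suppose that $r_i/\beta_i\ge\log(2/\qmin)$ for all $i$. We give a deterministic scheme in which a contribution \emph{always} raises the contributor's payment by at least her cost. Its record has expected length $O(\Lambda+\log(\mu+2))$ when everybody contributes, and $O_\varepsilon(\Lambda+(\mu+1)^\varepsilon)$ when an adversary picks the contributors among the selected users.

For identical users this answers Q1 and the first half of Q2, in the range of parameters given in Table~\ref{tab:overview}. The optimal reward is $\Theta(\beta\sqrt{k/b})$, a quadratic improvement over spot checks. Dominance costs only a constant factor more than the existence of one working equilibrium.

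Two obstacles have to be overcome. First, a short record takes few values, and yet it must respond to every single contribution in every profile. We pay users according to a comparison between random halves of a group, rounded to a coarse grid that moves with the total number of contributions. A group is refined only when its comparison falls out of range. Second, an adversary who knows the halves can push the comparison out of range. The halves must therefore depend on the profile, but a user must not be able to influence her own half. We achieve this by a recursive hat-guessing strategy on a binary tree, in which each node chooses the random seed of its sibling.

Section~\ref{sec:pools} answers the second half of Q2. If contribution must be dominant for every pool of users with equal costs, the record needs $\Omega(\mu\beta/r)$ bits against the adversary. Counting contributions in small groups matches this up to a logarithmic factor, under the same assumption on $r/\beta$. The square-root saving is thus available against individuals and not against pools.

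\begin{table}[tbp]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Record & Bits & Reward & Guarantee\\ \hline
Full list \cite{CKM} & $O(k\log n)$ & $\Theta(\beta)$ & all-in is an equilibrium\\ \hline
Progress bit \cite{CKM} & $1$ & $\beta e^{\Omega(k)}$ & all-in is an equilibrium\\ \hline
Any (Sec.~\ref{sec:model}) & $b$ & $\Omega(\beta\sqrt{k/b})$ & some equilibrium makes progress\\ \hline
Sec.~\ref{sec:main} & $b$ & $O_\varepsilon(\beta\sqrt{k/b})$ & all-in is dominant\\ \hline
Sec.~\ref{sec:pools} & $b$ & $\tilde\Theta(\beta k/b)$ & all-in is dominant for all pools\\ \hline
\end{tabular}
\caption{Overview for $n$ identical users with $q=2k/n\le1/2$, no participation cost and no public value. The third row asks for progress with probability at least $1/2$. The last two rows assume $\Omega_\varepsilon(k^\varepsilon)\le b\le k/\log^2(2/q)$ and allow payments in epochs without progress.}
\label{tab:overview}
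\end{table}

\subsection{Related work}

Participation games~\cite{CKM} descend from threshold public good games~\cite{PR}. Later work has studied token launches~\cite{Airdrop} and costs that are paid before selection~\cite{Zhang}. Payment design with adversarial or colluding providers is studied in~\cite{BNW,MR}. These works take the information available to the payment rule as given.

In economics, team and relative performance pay go back to Holmstr\"om~\cite{Holmstrom} and to Lazear and Rosen~\cite{LR}. Li and Yang~\cite{LY} let the principal compress performance data into finitely many categories, for one or two agents. Halac, Kremer and Winter~\cite{HKW} partition the agents into a limited number of monitored teams, so as to make work the unique outcome. The closest work is by Sugaya and Wolitzky~\cite{SW}, who identify channel capacity per player as a key constraint on incentives in large repeated games and static moral hazard problems. Lemma~\ref{lem:info} and Theorem~\ref{thm:lower}(i) follow their approach, and we claim no novelty for that technique. As far as we know, the dominant-strategy construction and the lower bound for pools have no counterpart in this literature.

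Computing a player's randomness from the actions of the others is the idea behind the derandomization of auctions by hat guessing, due to Aggarwal et al.~\cite{Aggarwal} and refined by Ben-Zwi, Newman and Wolfovitz~\cite{BZNW}. Their objective is revenue. Here the guesses themselves must have a short description. Our two-player guessing rule is a bipartite version of Erd\H{o}s's tournaments in which every small set is dominated~\cite{Erdos}. Rounding to a shifted grid is the standard device of dithering, which appears in mechanism design in the consensus estimates of Goldberg and Hartline~\cite{GH}.

\section{A model for participation games with limited bookkeeping}
\label{sec:model}

We start from the game with retraction of~\cite{CKM}, and allow the $n$ users to differ. Throughout, $\log$ is in base $2$. The parameters are as follows.
\begin{itemize}
\item User $i$ is \emph{eligible} with probability $q_i\in(0,1]$, independently of everything else. We write $E$ for the set of eligible users, $\mu=\sum_iq_i$ and $\qmin=\min_iq_i$.
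\item Participating costs user $i$ an amount $\alpha_i\ge0$. Completing the task when eligible costs a further $\beta_i>0$.
\item The set of users who complete the task is $X\subseteq E$, and $x_i=\one[i\in X]$. Progress is made if $|X|\ge k$, in which case everybody enjoys a public value $v\ge0$.
\end{itemize}
Each user may \emph{abstain}, \emph{contribute} (participate, and complete the task if eligible), or \emph{retract} (participate, and skip the task). In the \emph{all-in} profile everybody contributes, so that $X=E$.

\begin{definition}
A \emph{scheme} consists of a \emph{record} $R(X)\in\{0,1\}^*$ and payments $t_i(X)\in[0,r_i]$ for every $X\subseteq[n]$. The possible records form a prefix-free set. The record determines all payments, and also whether $|X|\ge k$. User $i$ collects $t_i(X)$ if she participates and is eligible. We put $\rho_i=r_i/\beta_i$ and $\Lambda=\sum_iq_i/\rho_i^2$.
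\end{definition}

Utility is payment plus public value minus costs. Schemes are deterministic unless stated otherwise. A \emph{randomized} scheme may also use a public random string $\omega$, drawn independently after the users act. We measure the size of the record in two ways:
\[
\Leq=\Ex\,|R(E)|,\qquad\qquad \Ladv=\Ex\max_{X\subseteq E}|R(X)| .
\]
The first is the length under the all-in profile. The second allows an adversary who knows the scheme and $E$ to suppress any contributions. If all $q_i=1$, as for a fixed committee, then $\Ladv$ is the worst-case length.

\begin{remark}
We assume that $R(X)$ is posted correctly. We do not count the size of a proof of this fact or, as in~\cite{CKM}, the proofs of eligibility. All other data that affects the payments, such as openings of a commitment, counts as part of the record.
\end{remark}

\paragraph{Example.} In the game with retraction of~\cite{CKM}, the record is the bit $\one[|X|\ge k]$, and $t_i$ is $r$ times this bit. With identical users and $v=0$, the all-in profile is an equilibrium only if $\beta/r\le\Pr[\mathrm{Bin}(n-1,q)=k-1]$. For $q=2k/n$, this probability is $e^{-\Omega(k)}$.

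\subsection{Incentive constraints}

\begin{definition}
A scheme is \emph{robust} if
\begin{equation}\label{eq:robust}
t_i(X\cup\{i\})\ \ge\ t_i(X)+\beta_i\qquad\text{for all }X\subseteq[n]\text{ and }i\notin X .
\end{equation}
\end{definition}

Under a robust scheme, retraction is never profitable, even for a user who acts last and sees everything. The participation cost can be covered by a flat payment, which needs no bookkeeping. We return to it in Section~\ref{sec:reward}.

\subsection{Necessary conditions on the record}

We use standard facts about entropy, all of which can be found in~\cite{CT}. The expected length of a prefix-free record is at least its entropy. For independent variables $\xi_i$ we have $I(\xi_1,\dots,\xi_n;W)\ge\sum_iI(\xi_i;W)$. Finally, by Pinsker's inequality, a Kullback--Leibler divergence in nats is at least twice the squared total variation distance.

\begin{lemma}\label{lem:info}
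Let the $x_i$ be independent with means $p_i$, and consider a possibly randomized scheme. Let $d_i$ be the total variation distance between the laws of $(R(X\cup\{i\}),\omega)$ and $(R(X\setminus\{i\}),\omega)$. Then $\Ex|R(X)|\ge2\sum_ip_i(1-p_i)d_i^2$.
\end{lemma}
\begin{proof}
Put $W=(R(X),\omega)$. Then $\Ex|R(X)|\ge H(R(X)\mid\omega)\ge I(X;W)\ge\sum_iI(x_i;W)$. The laws of $W$ given $x_i=1$ and given $x_i=0$ are at distance $(1-p_i)d_i$ and $p_id_i$ from the law of $W$. By Pinsker's inequality, $I(x_i;W)\ge2p_i(1-p_i)^2d_i^2+2(1-p_i)p_i^2d_i^2=2p_i(1-p_i)d_i^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] Consider a possibly randomized scheme and a mixed Nash equilibrium with $\Pr[i\in X]=p_i$. The expected length of the record in this equilibrium is at least $2\sum_ip_i(1-p_i)\beta_i^2/(r_i+v)^2$.
\item[(ii)] Every robust scheme has $\Ladv\ge\Lambda/2$.
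\item[(iii)] If all $q_i\le1/2$, every robust scheme has $\Leq\ge\max\{1,\Lambda,\frac13\log\mu\}$. Moreover, $\Leq\ge e^{-2}\sum_iq_i(\beta_i/\bar t_i)^2$, where $\bar t_i=\Ex[t_i(E)\mid i\in E]$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $p_i>0$, then user $i$ does not prefer to retract. So adding $i$ to $X$ raises the expectation of $t_i+v\one[|X|\ge k]$ by at least $\beta_i$. This quantity is a function of $(R,\omega)$ with values in $[0,r_i+v]$. Hence $d_i\ge\beta_i/(r_i+v)$, and Lemma~\ref{lem:info} applies.

(ii) For a robust scheme, \eqref{eq:robust} gives $d_i\ge1/\rho_i$ for any means $p_i$. Apply Lemma~\ref{lem:info} to a uniformly random subset $X$ of $E$, for which $p_i=q_i/2$.

(iii) Take $X=E$. Lemma~\ref{lem:info} gives $\Leq\ge\sum_iq_id_i^2\ge\Lambda$. Also $\Leq\ge1$, because the record is not constant.

Let $T_0=t_i(E\setminus\{i\})$ and $T_1=t_i(E\cup\{i\})$, so that $T_1\ge T_0+\beta_i$. For every $y$ we have $\Pr[T_0=y]\le\Pr[T_0\le y]-\Pr[T_1\le y]\le d_i$, and symmetrically $\Pr[T_1=y]\le d_i$. So no value of $t_i(E)$ has probability above $d_i$, and $\Leq\ge\log(1/d_i)$. Some user has $d_i^2\le\Leq/\mu$. It follows that $\mu\le\Leq4^{\Leq}\le8^{\Leq}$.

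For the last claim, Jensen's inequality gives
\[
d_i\ \ge\ \Ex e^{-T_0/\bar t_i}-\Ex e^{-T_1/\bar t_i}\ \ge\ (e^{\beta_i/\bar t_i}-1)\,\Ex e^{-T_1/\bar t_i}\ \ge\ \frac{\beta_i}{e\,\bar t_i}.\qedhere
\]
\end{proof}

\section{Optimal bookkeeping with dominant strategies}
\label{sec:main}

We now show that the bounds of Theorem~\ref{thm:lower} can be met by a robust scheme.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\ge1$ with the following property. If $\rho_i\ge\log(2/\qmin)$ for all $i$, then there is a deterministic robust scheme with
\[
\Leq\le C_\varepsilon\bigl(\Lambda+\log(\mu+2)\bigr)\qquad\text{and}\qquad\Ladv\le C_\varepsilon\bigl(\Lambda+(\mu+1)^\varepsilon\bigr).
\]
The scheme is specified by a public table of signs. Every table gives a robust scheme, and a uniformly random table satisfies both bounds with probability at least $1/2$. For fixed $\varepsilon$, the table has polynomial size, and the record and the payments can be computed from it in polynomial time.
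\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the optimum.

\begin{corollary}[Characterization]
Suppose that $\rho_i\ge\log(2/\qmin)$ for all $i$.
\begin{itemize}
\item If all $q_i\le1/2$, the least $\Leq$ of a robust scheme is $\Theta(\Lambda+\log(\mu+2))$.
\item If $\Lambda\ge(\mu+1)^\varepsilon$, the least $\Ladv$ of a robust scheme is $\Theta_\varepsilon(\Lambda)$.
\end{itemize}
\end{corollary}

Fix $\delta=\varepsilon/3$. Until the end of Section~\ref{sec:lemmas}, constants in $O(\cdot)$ depend only on $\delta$. The record begins with $w=|X|$, in a self-delimiting code of length $O(\log(w+2))$. The rest is provided by the next proposition.

\begin{proposition}\label{prop:class}
Consider a class of users whose selection probabilities sum to $\mu'\le\mu$, and let $\rho\ge1$ satisfy $2\rho\ge\log(2/\qmin)$. There is a self-delimiting record which, together with $w$ and a table of signs, determines an integer score in $[0,\rho]$ for each user of the class. For every table, a user's score rises by at least $1$ when she is added to $X$. In expectation over $E$ and a uniformly random table, the length of the record is $O(1+\mu'/\rho^2)$ at $X=E$, and its maximum over $X\subseteq E$ is $O(\mu'/\rho^2+(\mu+1)^{2\delta})$.
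\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\rho=\max\{\sqrt\mu,\log(2/\qmin)\}$. Round $\min\{\rho_i,\bar\rho\}$ down to a power of two, and put users with the same result $\rho$ in one class. There are $O(\log(\mu+2))$ classes, and the sum of $\mu'/\rho^2$ over the classes is at most $4(\Lambda+1)$.

Apply Proposition~\ref{prop:class} to each class, concatenate the records, and pay user $i$ her score times $\beta_i$. The scheme is robust and $t_i\le r_i$. The field $w$ costs $O(\log(\mu+2))$ bits in expectation, by concavity. Since $(\mu+1)^{2\delta}\log(\mu+2)=O((\mu+1)^\varepsilon)$, both bounds hold on average over the table. After multiplying the constant by $4$, Markov's inequality shows that both hold for at least half of the tables. The running time is discussed after Lemma~\ref{lem:decode}.
\end{proof}

\subsection{The scheme}
\label{sec:scheme}

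We describe the scheme of Proposition~\ref{prop:class}. It uses the constants
\[
L=\lceil(15/\delta)^{1/\delta}\rceil,\quad K=8^L,\quad\kappa=\ln(4K),\quad z=\bigl\lceil\sqrt{24(5\kappa+2)}\,\bigr\rceil,\quad\gamma=1+L^{-\delta}.
\]
Note that $z\ge12$ and $\gamma\le2^{\delta/10}$. We also need the following guessing rule, whose proof is in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:hats}
There are maps $f,g$ from the $L$-element subsets of $[K]$ to $[K]$ such that, for all such subsets $A_0,A_1$, we have $f(A_1)\notin A_0$ or $g(A_0)\notin A_1$.
\end{lemma}

In words, two players each have $L$ forbidden letters and see only those of the other player. Each names a letter, and at least one of them avoids her own forbidden set.

\paragraph{The tree.} Order the users of the class, and place user $i$ at the point $\sum_{j<i}q_j\in[0,\mu')$, where the sum is over the class. We identify a half-open interval $u$ with the set of users in it. If its length satisfies $\len(u)\ge1$, then
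\begin{equation}\label{eq:mass}
\sum_{i\in u}q_i\le\len(u)+1\le2\len(u).
\end{equation}
In particular, $u$ contains at most $2\len(u)/\qmin$ users. So the set $X\cap u$ can be listed in $O((|X\cap u|+1)\log(4\len(u)/\qmin))$ bits.

If $\rho<64z$, we list the contributors in each unit interval and give user $i$ the score $x_i$. This takes $O(1+\mu')=O(1+\mu'/\rho^2)$ bits in expectation, and we are done.

Otherwise, let $J\ge1$ be the integer with $8z\cdot8^J\le\rho<64z\cdot8^J$, and put $a=2^J$. Let $H\ge5J$ be minimal with $a2^H\ge\mu'$. Halving $[0,a2^H)$ repeatedly gives a binary tree of height $H$ whose leaves have length $a$. The children of a node $u$ are $u_0$ and $u_1$. For $1\le j\le J$, the nodes of height $5j$ are the \emph{test nodes of level $j$}. The test nodes of level $J$ are called \emph{groups}. They have length $a^6=64^J$, so their number satisfies
\begin{equation}\label{eq:G}
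G=2^{H-5J}\le1+2\mu'/64^J=O(1+\mu'/\rho^2).
\end{equation}
For $0\le j\le J$, the grid width at level $j$ is $\Delta_j=za4^j$.

\paragraph{The seeds.} A \emph{seed} for a node of depth $d$ is a word in $[K]^d$. The table contains a sign $\sigma(u,s,i)\in\{\pm1\}$ for every test node $u$, seed $s$ for $u$, and user $i\in u$. Given $X$, put
\[
D(u,s)=\sum_{i\in X\cap u}\sigma(u,s,i).
\]
A test node $u$ of level $j$ is \emph{open} under $s$ if $|D(u,s)|>\Delta_j$. All other internal nodes are always open, and leaves never are.

We define a number $\op(u,s)$ from the leaves upwards. It is $0$ for leaves. For an internal node $u$ and $h\in\{0,1\}$, let $A_h$ consist of the $L$ letters $\eta$ with the largest values of $\op(u_h,s\eta)$, with ties broken by the order of the letters. Put
\[
\eta_0=f(A_1),\qquad\eta_1=g(A_0),\qquad
\op(u,s)=\begin{cases}1+\op(u_0,s\eta_0)+\op(u_1,s\eta_1)&\text{if $u$ is open under $s$,}\\0&\text{otherwise.}\end{cases}
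\]
Each node now receives an actual seed $s_u$. The root gets the empty word, and $u_h$ gets $s_u\eta_h$, where the letters are those of the pair $(u,s_u)$. A node is \emph{visited} if all its proper ancestors are open under their actual seeds. The number of visited nodes is $2\op(\rt)+1$.

\paragraph{The scores.} For an integer $m$, let $\langle m\rangle_j$ be the least integer that is at least $m$ and congruent to $w$ modulo $\Delta_j$. Fix a user $i$, and let $u^j$ be the node of height $5j$ that contains her. Put
\[
y_0=\bigl\langle|X\cap u^0|\bigr\rangle_0,\qquad y_j=\bigl\langle\sigma(u^j,s_{u^j},i)\,D(u^j,s_{u^j})\bigr\rangle_j\quad(1\le j\le J).
\]
Let $M_0=2\Delta_0+1$ and $M_j=2M_{j-1}+3\Delta_j+1$. Define $S_0=y_0$ if $y_0<2\Delta_0$, and $S_0=2\Delta_0+x_i$ otherwise. For $j\ge1$, define
\begin{equation}\label{eq:score}
S_j=\begin{cases}
S_{j-1}&\text{if }y_j<-\Delta_j,\\
M_{j-1}+1+\Delta_j+y_j&\text{if }-\Delta_j\le y_j<2\Delta_j,\\
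M_{j-1}+1+3\Delta_j+S_{j-1}&\text{if }y_j\ge2\Delta_j.
\end{cases}
\end{equation}
The score of user $i$ is $S_J$.

\paragraph{The record.} We traverse the visited nodes in preorder and write down the following.
\begin{itemize}
\item For an internal node: whether it is open and, if so, the letters $\eta_0,\eta_1$.
\item For a test node $u$ of level $j$, in addition: the two integers $\lfloor\langle\pm D(u,s_u)\rangle_j/\Delta_j\rfloor$, each clipped to the range $[-2,2]$.
\item For a leaf $u$: the integer $\min\{2,\lfloor\langle|X\cap u|\rangle_0/\Delta_0\rfloor\}$ and, if it equals $2$, the list $X\cap u$.
\end{itemize}
This encoding is self-delimiting. Apart from the lists, it uses $O(1)$ bits per visited node.

\subsection{Supporting lemmas for Proposition~\ref{prop:class}}
\label{sec:lemmas}

The first two lemmas hold for every table and every $X$.

\begin{lemma}\label{lem:monotone}
The score of user $i$ lies in $[0,\rho]$, and it rises by at least $1$ when $i$ is added to $X$.
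\end{lemma}
\begin{proof}
By induction, $S_j\in[0,M_j]$. Also $M_j\le8\Delta_j$, because $2\cdot8\Delta_{j-1}=4\Delta_j$. Hence $S_J\le8z\cdot8^J\le\rho$.

Next, $s_u$ depends only on $X\setminus u$. Indeed, $\op(u,s)$ depends only on $s$ and $X\cap u$. So the letter passed to $u_0$ is determined by $s_u$ and $X\cap u_1$, and symmetrically for $u_1$. The claim follows by induction from the root.

Now add $i$ to $X$. The seeds of the nodes containing $i$ do not change. Therefore $|X\cap u^0|$ and each product $\sigma(u^j,s_{u^j},i)D(u^j,s_{u^j})$ rise by exactly $1$. So does $w$, which shifts every grid by $1$. Consequently every $y_j$ rises by exactly $1$.

If the new $y_0$ is below $2\Delta_0$, then $S_0$ rises by $1$. Otherwise it moves from at most $2\Delta_0$ to $2\Delta_0+1$. For $j\ge1$, the three cases of~\eqref{eq:score} take values in disjoint integer ranges, in increasing order. So $S_j$ rises if the case changes. It rises by $1$ if we stay in the middle case, and it rises by induction if we stay in an outer case.
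\end{proof}

\begin{lemma}\label{lem:decode}
The record, $w$ and the table determine every score.
\end{lemma}
\begin{proof}
The recorded letters give the seeds of all visited nodes, and every group is visited. Suppose that $u^j$ is visited, with $j\ge1$. The table gives the sign of user $i$, and the corresponding recorded integer tells us which case of~\eqref{eq:score} applies. In the middle case, it also gives $y_j$, since $y_j\equiv w\pmod{\Delta_j}$.

If $|D(u^j,s_{u^j})|\le\Delta_j$, then $-\Delta_j\le y_j<2\Delta_j$. So in an outer case $u^j$ is open. Then $u^{j-1}$ is visited, and we continue there. At a leaf, the record gives either $y_0$ or $x_i$, whichever is needed.
\end{proof}

There are at most $2(2K)^H$ pairs $(u,s)$, and $2^H=O(a^5+\mu')$. In the proof of Theorem~\ref{thm:main} we have $a\le\rho\le\bar\rho$. So the table has size polynomial in $n$ and $\log(2/\qmin)$, and all values $\op(u,s)$ can be computed bottom-up in polynomial time.

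It remains to bound the length. Call a node $u$ of height at most $5J$ \emph{crowded} if $|E\cap u|>12\len(u)$. A group is \emph{bad} if it or one of its descendants is crowded, and \emph{good} otherwise. A leaf is listed only if $|X\cap u|>\Delta_0\ge12a$, so lists occur only in bad groups. The lists in a bad group $u$ take $O(\rho|E\cap u|)$ bits. The next lemma, proved in Appendix~\ref{app:missing}, shows that bad groups are negligible.

\begin{lemma}\label{lem:bad}
Let $Z$ be the sum of $a^5+\rho|E\cap u|$ over the bad groups $u$. Then $\Ex Z=O(G)$.
\end{lemma}

Now fix $E$ and $X\subseteq E$, and let the table be uniformly random. Let $Y(u)$ be $a^5$ times the number of bad groups contained in $u$. For $\lambda\ge0$, let $Q_u(\lambda)$ be the least $y\ge0$ such that
\[
\Pr[\op(u,s)-Y(u)>y]\le e^{-\lambda}\qquad\text{for every seed }s .
\]
This is nondecreasing in $\lambda$. It is zero for leaves. It is also zero for bad groups, since a group has fewer than $a^5$ internal nodes.

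One can think of $\lambda$ as the adversary's budget, since a union bound over $X$ will force $\lambda\approx|E|$. The key point is that the full budget is passed to only one of the two children.

\begin{lemma}\label{lem:step}
Let $u$ be an internal node that is not contained in a bad group. Let $F$ be a nondecreasing function with $Q_{u_0},Q_{u_1}\le F$, and put $F^+(\lambda)=1+F(\lambda+\kappa)+F(\lambda/L+\kappa)$.
\begin{itemize}
\item[(i)] If $u$ is not a test node, then $Q_u\le F^+$.
\item[(ii)] If $u$ is a test node of level $j$, put $\lambda_j=5\kappa+2^{J-j}$. Then $Q_u(\lambda)=0$ for $\lambda\le\lambda_j$, and $Q_u(\lambda)\le F^+(\lambda-\lambda_j)$ for $\lambda>\lambda_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $s$ and $\lambda\ge0$, and write $V_h(\eta)=\op(u_h,s\eta)-Y(u_h)$. For each $h$, the $K$ variables $V_h(\eta)$ are independent, because they depend on disjoint parts of the table. The probability that one of them exceeds $F(\lambda+\kappa)$ is at most $Ke^{-\lambda-\kappa}=e^{-\lambda}/4$. The probability that at least $L$ of them exceed $F(\lambda/L+\kappa)$ is at most $K^Le^{-\lambda-L\kappa}\le e^{-\lambda}/4$.

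Suppose that none of these four events occurs. Then every letter $\eta$ with $V_h(\eta)>F(\lambda/L+\kappa)$ belongs to $A_h$. By Lemma~\ref{lem:hats}, we have $\eta_h\notin A_h$ for at least one $h$. Hence
\begin{equation}\label{eq:step}
\Pr\bigl[1+V_0(\eta_0)+V_1(\eta_1)>F^+(\lambda)\bigr]\le e^{-\lambda}.
\end{equation}
Since $Y(u)=Y(u_0)+Y(u_1)$, this proves (i).

In case (ii) we have $Y(u)=0$, and $D(u,s)$ is a sum of at most $12a32^j$ independent signs. By Hoeffding's inequality, $u$ is open under $s$ with probability at most
\[
2\exp\Bigl(-\frac{\Delta_j^2}{24a32^j}\Bigr)=2\exp\Bigl(-\frac{z^22^{J-j}}{24}\Bigr)\le e^{-\lambda_j}.
\]
This event depends only on the signs at $(u,s)$, so it is independent of the event in~\eqref{eq:step}. If $u$ is not open, then $\op(u,s)=0$. Both claims follow, the second by using~\eqref{eq:step} at $\lambda-\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:root}
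Let $c=31/(1-2^{-\delta/2})$. For all $\lambda\ge0$ we have $Q_{\rt}(\lambda)\le O(G)+c\,G^{\delta/10}\lambda^\delta$.
\end{lemma}
\begin{proof}
We first treat the good groups. Let $\Phi_j(\lambda)$ be the maximum of $Q_u(\lambda+5\kappa)$ over the nodes $u$ of height $5j$ in good groups, or $0$ if there are none. We claim that
\begin{equation}\label{eq:phi}
\Phi_j(\lambda)\le c\,(\lambda/2^{J-j})^\delta\qquad(\lambda\ge0,\ 0\le j\le J).
\end{equation}
We have $\Phi_0=0$. Let $j\ge1$. If $\lambda\le2^{J-j}$, then $\Phi_j(\lambda)=0$ by Lemma~\ref{lem:step}(ii).

Otherwise, apply Lemma~\ref{lem:step}(ii) once and Lemma~\ref{lem:step}(i) at the next four heights. The budget starts at $\lambda+5\kappa-\lambda_j\le\lambda$. It then undergoes five steps, each of the form $y\mapsto y+\kappa$ or $y\mapsto y/L+\kappa$. If $m$ of the steps are of the second form, the budget ends at no more than $\lambda/L^m+5\kappa$. Therefore
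\[
\Phi_j(\lambda)\le31+\sum_{m=0}^5\binom5m\Phi_{j-1}(\lambda/L^m)\le31+c\,\gamma^5\,2^{-\delta}(\lambda/2^{J-j})^\delta .
\]
Since $\gamma^5\le2^{\delta/2}$ and $\lambda>2^{J-j}$, this is at most $(31+c2^{-\delta/2})(\lambda/2^{J-j})^\delta$, which proves~\eqref{eq:phi}. In particular, every group $u$, good or bad, satisfies $Q_u(\lambda)\le c\lambda^\delta$.

Above the groups we use Lemma~\ref{lem:step}(i) and the inequality $(x+y)^\delta\le x^\delta+y^\delta$. By induction on $d$, a node of height $5J+d$ satisfies
\[
Q_u(\lambda)\le P_d+c\gamma^d\lambda^\delta,\qquad\text{where }P_0=0\text{ and }P_{d+1}=1+2P_d+2c\gamma^d\kappa^\delta .
\]
As $\gamma\le2^{1/10}$, we get $P_d=O(2^d)$. At the root, $2^d=G$ and $\gamma^d\le G^{\delta/10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Lemmas~\ref{lem:monotone} and~\ref{lem:decode} give the claims about the scores. The length of the record is $O(1+\op(\rt)+Z)$, and $Y(\rt)\le Z$. Fix $E$, and let $\xi$ be an exponential random variable with mean $1$.

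For $X=E$, Lemma~\ref{lem:root} says that $\op(\rt)$ is stochastically dominated by $Z+O(G)+cG^{\delta/10}\xi^\delta$. Its expectation over the table is therefore at most $Z+O(G)$.

For the maximum, take a union bound over the $2^{|E|}\le e^{|E|}$ sets $X\subseteq E$. It shows that $\max_X\op(\rt)$ is stochastically dominated by $Z+O(G)+cG^{\delta/10}(|E|+\xi)^\delta$. Now take expectations over the table and over $E$, and use Lemma~\ref{lem:bad} and concavity. Since $G\le\mu+1$, the result is at most $O(G)+c(\mu+1)^{2\delta}$. Both bounds now follow from~\eqref{eq:G}.
\end{proof}

\begin{remark}
Every constant in the length bounds is at most a fixed power of $L$, so $C_\varepsilon\le(2/\varepsilon)^{O(1/\varepsilon)}$. For large $\mu$, taking $\varepsilon=\sqrt{\log\log\mu/\log\mu}$ gives $\Ladv\le(\Lambda+1)\,2^{O(\sqrt{\log\mu\log\log\mu})}$. So $\Ladv$ is optimal up to a factor $\mu^{o(1)}$ for every value of $\Lambda$, although this choice gives up polynomial time.
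\end{remark}

\subsection{Setting the reward}
\label{sec:reward}

We return to the identical users of~\cite{CKM} and take the participation cost into account.

\begin{corollary}\label{cor:reward}
Suppose that all users have the same parameters $\alpha$, $\beta$ and $q\le1/2$, that $v=0$, and that $\mu\ge2k$. Let $2C_\varepsilon(\mu+1)^\varepsilon\le b\le\mu/\log^2(2/q)$.
\begin{itemize}
\item[(i)] There is a scheme with $\Ladv\le b$ and rewards at most $\alpha/q+O_\varepsilon(\beta\sqrt{\mu/b})$ in which contributing is strictly dominant. The all-in profile is then the unique equilibrium, and it makes progress with probability at least $1-e^{-\mu/8}$.
\item[(ii)] Suppose that a possibly randomized scheme with rewards at most $r$ has a Nash equilibrium with expected record length at most $b$ and probability of progress at least $1/2$. Then $r\ge\max\{\alpha/q,\ \beta\sqrt{k/(2b)}\}$.
\item[(iii)] Every robust scheme with $\Leq\le b$ has expected total expenditure at least $e^{-1}\beta\mu\sqrt{\mu/b}$ under the all-in profile.
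\end{itemize}
\end{corollary}
\begin{proof}
(i) Apply Theorem~\ref{thm:main} with cost $2\beta$ and $\rho_i=\sqrt{2C_\varepsilon\mu/b}\ge\log(2/q)$, and add $\alpha/q$ to every payment. Then $\Ladv\le b$. Whatever the others do, contributing beats both retracting and abstaining by at least $q\beta$. The bound on progress is the Chernoff bound $\Pr[|E|\le\mu/2]\le e^{-\mu/8}$.

(ii) Some user contributes with positive probability and does not prefer to abstain, so $qr\ge\alpha$. Also $\sum_ip_i=\Ex|X|\ge k/2$ and $p_i\le1/2$. Theorem~\ref{thm:lower}(i) gives $b\ge(k/2)(\beta/r)^2$.

(iii) The expenditure is $q\sum_i\bar t_i$. The claim follows from Theorem~\ref{thm:lower}(iii) and the convexity of $y\mapsto y^{-2}$.
\end{proof}

\paragraph{Discussion and comparisons with the one-bit record.} For $\mu=\Theta(k)$, parts (i) and (ii) match up to a constant factor. If only $\Leq\le b$ is required, the proof of (i) works down to $b=\Theta(\log\mu)$. So when $q=2k/n\le1/2$ and $\log(2/q)\le\sqrt{k/\log k}$, moving from the progress bit to $O(\log k)$ bits lowers the reward for full contribution from $\beta e^{\Omega(k)}$ to $\alpha/q+O(\beta\sqrt{k/\log k})$.

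The uniqueness in (i) uses payments in epochs without progress, whose record would have to be posted later. If such payments are forbidden, as in~\cite{CKM}, we can multiply $t_i$ by $\one[|X|\ge k]$. Inequality~\eqref{eq:robust} then still holds whenever at least $k-1$ others contribute. However, for $k>1$ and $v=0$, universal abstention is an equilibrium of every scheme with this restriction.

\section{Participation games with pools}
\label{sec:pools}

In our scheme, one user's contribution may lower the payment of another. An operator who secretly controls both users might exploit this. We show that no scheme with a comparably short record can rule this out. In this section all users have the same cost $\beta$ and the same bound $r=\rho\beta$ on rewards, while the $q_i$ are arbitrary.

\begin{definition}
A scheme is \emph{pool-proof} if, for all $S,X\subseteq[n]$,
\[
\sum_{j\in S}\bigl(t_j(X\cup S)-t_j(X)\bigr)\ \ge\ \beta\,|S\setminus X| .
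\]
\end{definition}

That is, any pool $S$ of eligible users does best by completing all its tasks, whatever the others do. A pool-proof scheme is robust, so $\rho\ge1$. Conversely, a robust scheme is pool-proof if no payment ever falls when a contribution is added.

\begin{theorem}\label{thm:pools}
Every pool-proof scheme has $\Ladv\ge\mu/(400\rho)$. If $\rho\ge\log(2/\qmin)$, there is a pool-proof scheme with $\Ladv=O((1+\mu/\rho)\log(\rho+1))$.
\end{theorem}

\begin{proof}
We prove the lower bound here, and defer the simple construction to Appendix~\ref{app:pools}. Normalize $\beta=1$. Fix a nonempty $E$, and put $m=|E|$ and $b=\max_{X\subseteq E}|R(X)|$. It suffices to show that $b\ge m/(400\rho)$. The idea is to add the users in a few random batches, and to recover from the records a short list of candidates for each user's batch.

Write $y_+=\max\{y,0\}$. Take $i\notin U$, and consider the pool formed by $i$ and those $j\in U$ whose payment falls when $i$ is added to $U$. User $i$ gains at most $\rho$, so the others lose at most $\rho$ in total. Adding users one at a time, we obtain
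\begin{equation}\label{eq:loss}
\sum_{j\in U}\bigl(t_j(U)-t_j(U')\bigr)_+\le\rho\,|U'\setminus U|\qquad\text{for }U\subseteq U'\subseteq E .
\end{equation}

Let $T=\lceil160\rho\rceil\le161\rho$. Give the users $j\in E$ independent uniform entry times $\theta_j\in[T]$, and let $X_h=\{j:\theta_j\le h\}$. Call step $h$ a \emph{rise} for $j$ if $t_j(X_h)-t_j(X_{h-1})\ge1/2$. Let $B_j$ consist of the last $\lceil16\rho\rceil$ rises for $j$, or all of them if there are fewer. The sets $B_j$ are determined by $W=(R(X_1),\dots,R(X_T))$. In the next two paragraphs, probabilities also include a uniformly random choice of $j\in E$.

\emph{The entry time is usually a rise.} Put $g_{j,h}=(t_j(X_{h-1}\cup\{j\})-t_j(X_h\cup\{j\}))_+$, which does not depend on $\theta_j$. By~\eqref{eq:loss},
\[
\sum_j\one[\theta_j\le h-1]\,g_{j,h}\le\rho\,|X_h\setminus X_{h-1}| .
\]
Taking expectations gives $\Ex g_{j,h}\le\rho/(h-1)$ for $h\ge2$. If $\theta_j=h$, robustness gives $t_j(X_h)-t_j(X_{h-1})\ge1-g_{j,h}$. So, conditioned on $\theta_j=h$ with $h-1\ge16\rho$, step $h$ fails to be a rise with probability at most $1/8$. The other values of $h$ have total probability at most $17/160\le1/8$. Thus $\theta_j$ is a rise for $j$ with probability at least $3/4$.

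\emph{Few rises come later.} Let $\mathrm{loss}_j=\sum_{h>\theta_j}(t_j(X_{h-1})-t_j(X_h))_+$. By~\eqref{eq:loss}, we have $\sum_j\mathrm{loss}_j\le\rho m$. Since payments lie in $[0,\rho]$, the number of rises for $j$ after $\theta_j$ is at most $2(\rho+\mathrm{loss}_j)$. Its mean is therefore at most $4\rho$, and it is below $16\rho$ with probability at least $3/4$.

Together these give $\frac1m\sum_j\Pr[\theta_j\in B_j]\ge1/2$. A uniform time that is independent of $W$ lies in $B_j$ with probability at most $17\rho/T\le1/8$. So the joint law of $(\theta_j,W)$ is at total variation distance at least $3/8$ from the product of its marginals, on average over $j$. There are at most $2^b$ records of subsets of $E$. By Pinsker's inequality and convexity, in nats,
\[
Tb\ln2\ \ge\ H(W)\ \ge\ \sum_{j\in E}I(\theta_j;W)\ \ge\ 2m\,(3/8)^2 .
\]
Hence $b\ge9m/(32\cdot161\,\rho\ln2)\ge m/(400\rho)$.
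\end{proof}

The counting scheme of Appendix~\ref{app:pools} is thus within a logarithmic factor of optimal among pool-proof schemes. The theorem also shows that a robust scheme with $\Ladv<\mu/(400\rho)$ must sometimes lower one user's payment in response to another's contribution.

\section{Conclusions and future research}

When rewards are at least $\log(2/\qmin)$ times the cost, we have determined how much a ledger must record to make contribution dominant. Up to the additive terms of Theorem~\ref{thm:main}, the answer is $\sum_iq_i(\beta_i/r_i)^2$ bits. For identical users, protection against all pools replaces the square by a first power, up to a logarithmic factor. Several questions remain open.
\begin{enumerate}
\item Can the additive term $(\mu+1)^\varepsilon$ in the adversarial bound be made polylogarithmic? We know no lower bound that excludes this.
\item Our constants are far too large for deployment, and the table is sampled at random. An explicit scheme with small constants would be valuable.
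\item The lower bound for pools uses large pools. What is the trade-off when each pool has bounded size, and can the logarithmic gap in Theorem~\ref{thm:pools} be closed?
\item We treat one epoch at a time. Deposits, and records that summarize many epochs, may lead to different trade-offs.
\end{enumerate}

\appendix

\section{Missing proofs from Section~\ref{sec:main}}
\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:hats}}

Choose a uniformly random $K\times K$ matrix of zeros and ones. For a fixed set of $L$ columns, the probability that no row is all zero on these columns is $(1-2^{-L})^K\le\exp(-4^L)$. The same bound holds for the probability that no column is all one on a fixed set of $L$ rows. Since $2K^L\exp(-4^L)=\exp(\ln2+L^2\ln8-4^L)<1$, some matrix avoids all these events.

Let $f(A_1)$ be a row that is all zero on the columns $A_1$, and let $g(A_0)$ be a column that is all one on the rows $A_0$. If $g(A_0)\in A_1$ and $f(A_1)\in A_0$, then the entry in row $f(A_1)$ and column $g(A_0)$ equals both zero and one, which is impossible. \qed

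\subsection{Proof of Lemma~\ref{lem:bad}}

A sum of independent Bernoulli variables is at least $y$ with probability at most $2^{-y}$, whenever $y$ is at least six times its mean~\cite[Theorem 4.4]{MU}. By~\eqref{eq:mass}, a node $u$ is therefore crowded with probability at most $2^{-12\len(u)}\le2^{-12a}$. A group has fewer than $2a^5$ nodes, so it is bad with probability at most $2a^52^{-12a}$.

For a group $u$ we have $\Ex|E\cap u|^2=O(a^{12})$, and $\rho<64za^3$. By the Cauchy--Schwarz inequality,
\[
\Ex\bigl[(a^5+\rho|E\cap u|)\,\one[u\text{ is bad}]\bigr]\le O(a^9)\,\bigl(2a^52^{-12a}\bigr)^{1/2}=O(1).
\]
Summing over the $G$ groups gives the lemma. \qed

\section{Missing proofs from Section~\ref{sec:pools}}
\label{app:pools}

We prove the upper bound of Theorem~\ref{thm:pools}. Place all users on a line, as in Section~\ref{sec:scheme}. If $\rho<13$, list the contributors in each unit interval and pay $\beta x_i$. This scheme is pool-proof, and it has $\Ladv=O(1+\mu)$ because $\log(2/\qmin)<13$.

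Otherwise, let $a=\lfloor(\rho-1)/12\rfloor$ and cut the line into $O(1+\mu/\rho)$ intervals of length $a$. For each interval $u$, record $w_u=|X\cap u|$ in a self-delimiting code, and list $X\cap u$ if $w_u>12a$. Pay user $i\in u$ the amount
\[
t_i=\beta\bigl(\min\{w_u,12a\}+x_i\one[w_u>12a]\bigr)\le r .
\]
This payment rises by $\beta$ when $i$ is added, and it never falls when somebody else is added. So the scheme is pool-proof.

By~\eqref{eq:mass} and concavity, the count of an interval costs $O(\log(a+1))$ bits in expectation, even for the worst $X\subseteq E$. Its list costs at most $O(\rho|E\cap u|)\,\one[|E\cap u|>12a]$ bits. As in the proof of Lemma~\ref{lem:bad}, this has expectation $O(\rho a2^{-6a})=O(1)$. Summing over the intervals completes the proof. \qed

\end{document}
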